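# THE GENERALIZED CONJUGATE GRADIENT METHOD WITH LIPSCHITZ CONTINUOUS NONLINEAR PRECONDITIONING: CONVERGENCE RATE AND LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Axelsson and Vassilevski proved that the generalized conjugate gradient method with a nonlinear preconditioner $B[\cdot]$ has convergence factor at most $\sqrt{1-(\delta_1/\delta_2)^2}$, if $AB[\cdot]$ is coercive with constant $\delta_1$ and bounded with constant $\delta_2$. We determine how far this can be improved when $AB[\cdot]$ also has a Lipschitz constant $L\ge\delta_2$. No closeness to a linear mapping is assumed.

An explicit factor $\rho\le\sqrt{1-\delta_1/L}$ is derived for the unchanged method. Preconditioners are then constructed which show that, over systems of arbitrary order, $1-\rho^2$ is asymptotically exact as $\delta_1/\delta_2\to0$, uniformly in $L$. The value of $L$ at which the original estimate becomes sharp is located to within $3\delta_2$.

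For small $\delta_1/\delta_2$, no outer method that works in the span of the preconditioned vectors is faster in the worst case by more than an absolute constant. A corresponding result holds for concave moduli of continuity. The Lipschitz assumption is verified for a fixed number of inner conjugate gradient steps on symmetric definite blocks.

**Key words.** generalized conjugate gradient method, variable-step preconditioning, inner iterations, Lipschitz continuity, lower bounds

**AMS(MOS) subject classifications.** 65F10, 65F08, 65Y20

## 1. Introduction.

We are concerned with a linear system

$$Ax=b, \tag{1.1}$$

where $A$ is real, nonsingular, and of order $n\ge2$, and with its solution by the generalized conjugate gradient (GCG) method [1], [2]. We fix an inner product $(\cdot,\cdot)$ with norm $\|\cdot\|$ and assume exact arithmetic.

The preconditioner is a mapping $v\to B[v]$, which is nonlinear when it involves inner conjugate gradient iterations. Write $r_k=Ax_k-b$. The GCG iterate $x_k$ minimizes the residual norm over

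$$x_0+\operatorname{span}\{B[r_0],\dots,B[r_{k-1}]\}. \tag{1.2}$$

The residuals therefore depend only on $r_0$ and on the mapping $F(v)=AB[v]$. Axelsson and Vassilevski [2] assume that

(i) $(F(v),v)\ge\delta_1\|v\|^2$ for all $v$,

(ii) $\|F(v)\|\le\delta_2\|v\|$ for all $v$,

and they prove

$$\|r_k\|\le\sqrt{1-(\delta_1/\delta_2)^2}\,\|r_{k-1}\|. \tag{1.3}$$

This allows order $(\delta_2/\delta_1)^2$ steps per digit. As they observe, steepest descent satisfies the same estimate.

For linear $B$, order $\delta_2/\delta_1$ steps suffice, by Beckermann, Goreinov, and Tyrtyshnikov [3]. Their proof uses polynomial approximation, which is unavailable for nonlinear $B$. The estimates for variable preconditioning by Golub and Ye [4], Notay [14], and Güttel and Nyman [7], [8] require the preconditioner to be close to a fixed matrix. In [8], a multistep refinement of the kind known in the linear case is raised as a problem for the related flexible GMRES method. On the negative side, Knyazev and Lashuk [10] showed that freely varying symmetric positive definite preconditioners can slow flexible conjugate gradients to the steepest descent rate.

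In [2], condition (ii) is called continuity, although for a nonlinear mapping it gives continuity only at the origin. In this paper we study what is gained from

(iii) $\|F(u)-F(v)\|\le L\|u-v\|$ for all $u,v$.

Since $F(0)=0$, we may take $\delta_2\le L$. We exclude the trivial case $\delta_1=\delta_2$ and set

$$\eta=\delta_1/\delta_2\in(0,1),\qquad \Lambda=L/\delta_2\ge1,\qquad \Lambda_*=\sqrt{2-\eta^2}\,/\eta .$$

In § 2 we define a number $\rho=\rho(\eta,\Lambda)$ and prove under (i)–(iii) that

$$\|r_k\|\le\sqrt3\,\rho^k\|r_0\|\le\sqrt3\,(1-\delta_1/L)^{k/2}\|r_0\|. \tag{1.4}$$

In § 3 we construct preconditioners that attain the factor $\rho$ for $n-1$ steps, with Lipschitz constant at most $L+3\delta_2$. It follows that $1-\rho^2$ is asymptotically exact as $\eta\to0$. It also follows that (1.3) is sharp for $\Lambda\ge\Lambda_*+3$, whereas its factor can be lowered for every $\Lambda<\Lambda_*$. In § 4 we give lower bounds for other outer methods and treat general moduli of continuity. In § 5 we verify (iii) for inner iterations.

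Several ideas used here have counterparts in optimization. The extragradient and optimistic gradient methods, with step lengths chosen from $L$, need $O(L/\delta_1)$ steps per digit for strongly monotone operators; see Tseng [16] and Mokhtari, Ozdaglar, and Pattathil [11]. For the extragradient method, condition (i) can replace monotonicity [5]. So this order is known to be attainable by a different outer method. Our contribution is that the parameter-free GCG method attains it, together with the asymptotically exact rate and the transition to (1.3).

The trial step in § 2 resembles an optimistic gradient step. Prescribing a trajectory and extending it by Kirszbraun's theorem is a device used in performance estimation [15]. The chain argument in § 4 is of the classical type in [13], and the Hölder exponent found there also occurs for monotone variational inequalities [12].

## 2. The generalized conjugate gradient method with a Lipschitz continuous preconditioner.

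We write

$$F_k=F(r_k),\qquad F_{-1}=0,\qquad R_k=\|r_k\|^2,\qquad N_k=\|F_k\|^2 .$$

If a residual vanishes, all later residuals are taken to be zero. Only the following properties of the method are needed.

**LEMMA 2.1.** *For $k\ge0$,*

(a) $(r_{k+1},F_k)=0$ *and* $\|r_k-r_{k+1}\|^2=R_k-R_{k+1}$;

(b) $\|r_{k+1}\|\le\|r_k-z\|$ *for every* $z\in\operatorname{span}\{F_k,F_{k-1}\}$.

*Proof.* Let $W=\operatorname{span}\{F_0,\dots,F_k\}$. By (1.2), $r_{k+1}$ is the shortest vector in $r_0+W=r_k+W$. Hence it is orthogonal to $W$, which contains $F_k$ and $r_k-r_{k+1}$. □

We next define the convergence factor. For $1\le\Lambda\le\Lambda_*$, let $0\le\tau\le\rho<1$ solve

$$(1-\rho^2)(1-\tau^2)=\eta^2, \tag{2.1a}$$

$$\Lambda^2(1-\rho^2)=1+\rho^2-2\rho\tau. \tag{2.1b}$$

For $\Lambda>\Lambda_*$, let $\tau=0$ and $\rho=\sqrt{1-\eta^2}$, so that (2.1a) still holds. In both cases put

$$g=g(\eta,\Lambda)=1-\rho^2 .$$

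**LEMMA 2.2.** (a) *The pair $(\rho,\tau)$ exists and is unique, and $\rho^2\ge1-\eta$. Moreover, $g>\eta^2$ if and only if $\Lambda<\Lambda_*$.*

(b) $\max\{\eta^2,\eta/\Lambda\}\le g\le\eta^2+\eta/\Lambda$.

(c) *For fixed $\eta$, the product $\Lambda^2g$ is nondecreasing in $\Lambda$.*

*Proof.* The solutions of (2.1a) with $0\le\tau\le\rho<1$ are parametrized by $\tau\in[0,\sqrt{1-\eta}]$. As $\tau$ increases, $\rho$ decreases strictly from $\sqrt{1-\eta^2}$ to $\sqrt{1-\eta}$. Equation (2.1b) reads

$$\Lambda^2=1+\frac{2\rho(\rho-\tau)}{1-\rho^2},$$

and the right side decreases strictly from $\Lambda_*^2$ to $1$. This proves (a).

The right side of (2.1b) increases with $\rho$ when $\rho\ge\tau$, and decreases with $\tau$. This gives (c) for $\Lambda\le\Lambda_*$. Beyond $\Lambda_*$, $g$ is constant.

Part (b) is clear for $\Lambda>\Lambda_*$, because $\Lambda_*\ge1/\eta$. Otherwise put $s=1-\tau^2$. Then $gs=\eta^2$ and $\Lambda^2g=s+(\rho-\tau)^2$, so

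$$\Lambda^2g^2=\eta^2\left(1+(\rho-\tau)^2/s\right).$$

Thus $g\ge\eta/\Lambda$ and $s\le\eta\Lambda$. Since $0\le\rho-\tau\le s$, we also obtain $g\le(\eta/\Lambda)\sqrt{1+\eta\Lambda}\le\eta/\Lambda+\eta^2$. □

**THEOREM 2.1.** *If $B[\cdot]$ satisfies* (i)–(iii), *then the GCG residuals satisfy*

$$\|r_k\|\le\sqrt3\,\rho^k\|r_0\|,\qquad k=0,1,\dots.$$

*In particular,* (1.4) *holds.*

*Proof.* Scaling $B$ does not change the iterates. We may therefore assume $\delta_2=1$, $\delta_1=\eta$, and $L=\Lambda$. Put

$$t=g/\eta,\qquad \beta=\rho\tau .$$

By (2.1a), $t^2(1-\tau^2)=g$. Take $z=t(F_k-\beta F_{k-1})$ in Lemma 2.1(b). Since $(r_k,F_{k-1})=0$, assumption (i) gives

$$R_{k+1}\le(1-2g)R_k+t^2\|F_k-\beta F_{k-1}\|^2. \tag{2.2}$$

We use the identity

$$\|F_k-\beta F_{k-1}\|^2=(1-\beta)N_k-\beta(1-\beta)N_{k-1}+\beta\|F_k-F_{k-1}\|^2 .$$

For $k\ge1$, assumption (iii) and Lemma 2.1(a) give $\|F_k-F_{k-1}\|^2\le\Lambda^2(R_{k-1}-R_k)$. Define

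$$Y_k=t^2\beta\left(\Lambda^2R_k-(1-\beta)N_k\right)\quad(k\ge0),\qquad Y_{-1}=t^2\beta(1+\Lambda^2)R_0 .$$

These numbers are nonnegative, since $N_k\le R_k$ by (ii). We obtain

$$t^2\|F_k-\beta F_{k-1}\|^2\le Y_{k-1}+t^2\left((1-\beta)N_k-\beta\Lambda^2R_k\right). \tag{2.3}$$

This also holds for $k=0$, where it follows from $N_0\le R_0$.

Insert (2.3) in (2.2) and add $Y_k/\rho^2$ to both sides. The result is

$$R_{k+1}+\frac{Y_k}{\rho^2}\le Y_{k-1}+(1-2g)R_k+t^2\left[(1-\rho\tau)\Big(1-\frac\tau\rho\Big)N_k+\frac\tau\rho\,\Lambda^2(1-\rho^2)R_k\right].$$

The coefficient of $N_k$ is nonnegative, and either $\tau=0$ or (2.1b) holds. Hence the square bracket is at most

$$\left[(1-\rho\tau)\Big(1-\frac\tau\rho\Big)+\frac\tau\rho(1+\rho^2-2\rho\tau)\right]R_k=(1-\tau^2)R_k .$$

Since $t^2(1-\tau^2)=g$, we conclude that

$$R_{k+1}+Y_k/\rho^2\le\rho^2\left(R_k+Y_{k-1}/\rho^2\right),\qquad k\ge0 .$$

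Finally, by (2.1) and $\tau\le\rho$,

$$\frac{Y_{-1}}{\rho^2}=2\,\frac\tau\rho\,\frac{1-\rho\tau}{1-\tau^2}\,R_0\le2R_0 .$$

Thus $R_k\le3\rho^{2k}R_0$. Lemma 2.2(b) gives $g\ge\eta/\Lambda=\delta_1/L$, which proves (1.4). □

*Remark* 2.1. Lemma 2.1, and hence the theorem, remains true if $x_{k+1}$ minimizes the residual only over $x_k+\operatorname{span}\{B[r_k],B[r_{k-1}]\}$. One vector is not enough. If $F$ is the rotation of the plane by the angle $\arccos\eta$, then $\Lambda=1$, and steepest descent gives equality in (1.3) at every step.

*Remark* 2.2. The proof uses (i) and (ii) only at the residuals, where both can be monitored during the computation.

## 3. Construction of slowly converging preconditioners.

Let $A$ and $r_0\ne0$ be arbitrary. It suffices to construct $F$ and put $B=A^{-1}F$. By scaling we may assume $\|r_0\|=1$ and $\delta_2=1$. We call $B$ *homogeneous* if $B[sv]=sB[v]$ for all real $s$, as is the case for inner conjugate gradient iterations started from zero.

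We use Kirszbraun's theorem [9]: a Lipschitz mapping from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same Lipschitz constant. We also use the inequality

$$\frac{1-p^m}{1-q^m}\le\frac{1-p}{1-q},\qquad 0\le p\le q<1,\quad m=1,2,\dots, \tag{3.1}$$

which follows by comparing two geometric sums.

*The trajectory.* Let $\rho,\tau$ be as in § 2 and let $c=\sqrt{1-\rho^2}$. Put $\lambda=\min\{\Lambda,\Lambda_*\}$, so that (2.1b) always holds with $\lambda$ in place of $\Lambda$. Take an orthonormal basis $q_0,\dots,q_{n-2},u_{n-1}$, and define for $0\le k\le n-2$

$$u_k=c\,q_k+\rho\,u_{k+1},\qquad w_k=\sqrt{1-\tau^2}\,\left(q_k+\tau q_{k-1}+\dots+\tau^kq_0\right).$$

The $u_k$ are unit vectors, and we choose the basis so that $u_0=r_0$. Direct computation gives

$$(u_j,u_k)=\rho^{|j-k|},\qquad (w_j,w_k)=\tau^{|j-k|}-\tau^{j+k+2},\qquad (w_k,u_k)=\eta, \tag{3.2}$$

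where $0^0=1$. In particular $\|w_k\|\le1$, and for all real $s$,

$$\|w_j+sw_k\|^2\le1+s^2+2s\,\tau^{|j-k|}. \tag{3.3}$$

The two sides of (3.3) differ by $(\tau^{j+1}+s\tau^{k+1})^2$.

Suppose now that

$$F(\rho^ku_k)=\rho^kw_k,\qquad 0\le k\le n-2. \tag{3.4}$$

The vectors $w_0,\dots,w_{k-1}$ span the same space as $q_0,\dots,q_{k-1}$. The component of $u_0$ orthogonal to this space is $\rho^ku_k$. By induction, the GCG residuals are

$$r_k=\rho^ku_k,\qquad 0\le k\le n-1. \tag{3.5}$$

*An extension with the exact Lipschitz constant.* For $m=k-j\ge1$, inequalities (3.3) and (3.1) give

$$\|w_j-\rho^mw_k\|^2\le2\left(1-(\rho\tau)^m\right)-(1-\rho^{2m})\le\left(2\,\frac{1-\rho\tau}{1-\rho^2}-1\right)(1-\rho^{2m}).$$

The right side equals $\lambda^2\|u_j-\rho^mu_k\|^2$. Hence the data (3.4), together with $F(0)=0$, have a $\lambda$-Lipschitz extension to the whole space. By (3.2), it satisfies (i) and (ii) at $r_0,\dots,r_{n-2}$. It need not satisfy them elsewhere.

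*An extension that is coercive and bounded everywhere.* Put $K^2=(1-\tau)/(1-\rho)\ge1$. By (3.1)–(3.3),

$$\|w_j-w_k\|\le K\|u_j-u_k\|,\qquad \|w_j+w_k\|\le\|u_j+u_k\| .$$

Thus the assignment $\pm u_k\to\pm w_k$ has a $K$-Lipschitz extension. Compose this extension with the projection onto the unit ball, and take the odd part. We obtain an odd, $K$-Lipschitz mapping $G$ with $\|G\|\le1$ and $G(u_k)=w_k$. By (2.1b),

$$K^2-\lambda^2=\frac{\rho-\tau}{1+\rho}\le\frac12,\qquad\text{so that}\qquad K\le\lambda+\frac14 .$$

For a unit vector $u$, let $P_u$ be the orthogonal projector onto $u^\perp$. Let $\Pi$ be the radial projection onto the ball of radius $\sqrt{1-\eta^2}$ about the origin; it is odd and nonexpansive. Define

$$\Phi(u)=\eta u+\Pi\big(P_uG(u)\big),\qquad F(su)=s\,\Phi(u)\quad(s\ge0).$$

Since $\Phi$ is odd, $F$ is homogeneous. The two terms of $\Phi(u)$ are orthogonal, so $(\Phi(u),u)=\eta$ and $\|\Phi(u)\|\le1$. Thus (i) and (ii) hold for all vectors.

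By (3.2), the vector $P_{u_k}w_k=w_k-\eta u_k$ has norm at most $\sqrt{1-\eta^2}$. Hence $\Phi(u_k)=w_k$, and (3.4) holds.

It remains to estimate the Lipschitz constant. The norm $\|P_u-P_{u'}\|$ is the sine of the angle between $u$ and $u'$, which is at most $\|u-u'\|$. Therefore

$$\|\Phi(u)-\Phi(u')\|\le(\eta+K+1)\|u-u'\|\le M\|u-u'\|,\qquad M=\lambda+\tfrac94 .$$

For $s\ge s'\ge0$ we have $\|su-s'u'\|^2=(s-s')^2+ss'\|u-u'\|^2$. The Cauchy–Schwarz inequality then gives

$$\|F(su)-F(s'u')\|\le(s-s')+s'M\|u-u'\|\le\sqrt{1+M^2}\,\|su-s'u'\| .$$

Here $\sqrt{1+M^2}\le M+1/(2M)<\Lambda+3$. The two extensions, with (3.5), prove the next theorem.

**THEOREM 3.1.** *Let $0<\delta_1<\delta_2\le L$, and let a nonsingular $A$ of order $n$ and $r_0\ne0$ be given. The GCG residuals satisfy*

$$\|r_k\|=\rho(\eta,\Lambda)^k\|r_0\|,\qquad 0\le k\le n-1,$$

(a) *for some preconditioner that satisfies* (iii) *everywhere and* (i), (ii) *at $r_0,\dots,r_{n-2}$;*

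(b) *for some homogeneous preconditioner that satisfies* (i)–(iii) *everywhere, with $L+3\delta_2$ in place of $L$.* □

By part (a) and Remark 2.2, $\rho$ is the exact worst-case factor when (i) and (ii) are required only along the iteration.

Part (b) locates the point where (1.3) becomes sharp. If

$$L\ge\frac{\delta_2^2}{\delta_1}\sqrt{2-\eta^2}+3\delta_2,$$

then part (b), applied with $\Lambda=\Lambda_*$, gives equality in (1.3) for $n-1$ steps. If $L<(\delta_2^2/\delta_1)\sqrt{2-\eta^2}$, then Theorem 2.1 gives a strictly smaller factor.

The loss of $3\delta_2$ is not negligible when $L$ is comparable to $\delta_2$. We remove it asymptotically by building the example with a smaller bound than (ii) permits.

**THEOREM 3.2.** *Let $\eta\le1/64$ and $\Lambda\ge1$. For every nonsingular $A$ of order $n$ and every $r_0\ne0$, there is a homogeneous preconditioner satisfying* (i)–(iii) *for which the GCG residuals satisfy*

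$$\|r_k\|^2\ge\left(1-\frac{g(\eta,\Lambda)}{(1-3\eta^{1/3})^2}\right)^{k}\|r_0\|^2,\qquad 0\le k\le n-1 .$$

*Proof.* Put $h=\eta^{1/3}\le1/4$ and $g=g(\eta,\Lambda)$. The base of the power is positive, since $g\le\eta$. We exhibit a preconditioner with $R_k=(1-g')^kR_0$ and $g'\le g/(1-3h)^2$.

*Case* 1: $\Lambda\ge1/h$. Apply Theorem 3.1(b) with $L-3\delta_2\ge\delta_2$ in place of $L$. By Lemma 2.2(c),

$$g'=g(\eta,\Lambda-3)\le\Big(\frac{\Lambda}{\Lambda-3}\Big)^2g\le\frac g{(1-3h)^2}.$$

*Case* 2: $\Lambda<1/h$. Apply Theorem 3.1(b) with the constants $\delta_1$, $\delta_2'=hL$, and $L'=(1-3h)L$. The corresponding ratios are

$$\eta'=\frac{\eta}{h\Lambda}\le h^2<1,\qquad \Lambda'=\frac1h-3\ge1 .$$

Since $\delta_2'<\delta_2$ and $L'+3\delta_2'=L$, the resulting preconditioner satisfies (i)–(iii). Using both bounds in Lemma 2.2(b), we find

$$g'\le\frac{\eta'}{\Lambda'}+\eta'^2\le\frac\eta\Lambda\Big(\frac1{1-3h}+h\Big)\le\frac g{(1-3h)^2}.\qquad\square$$

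Theorems 2.1 and 3.2 determine the worst-case asymptotic factor $\rho_w$ under (i)–(iii). Here $\rho_w$ is the upper limit, as $k\to\infty$, of the $k$th root of the largest possible ratio $\|r_k\|/\|r_0\|$ over systems of all orders. Uniformly in $\Lambda\ge1$,

$$1-\rho_w^2=g(\eta,\Lambda)\left(1+O(\eta^{1/3})\right),\qquad\eta\to0. \tag{3.6}$$

*Remark* 3.1. Nonlinearity is necessary in Theorem 3.2. For linear $B$ satisfying (i) and (ii), it is shown in [3] that $\|r_k\|\le C\gamma^k\|r_0\|$, where $C$ is an absolute constant and

$$\gamma=2\sin\frac{\varphi}{4-2\varphi/\pi},\qquad\cos\varphi=\eta .$$

Expansion gives $1-\gamma^2=\frac{8}{3\sqrt3}\eta+O(\eta^2)$, whereas $g(\eta,1)=\eta$. Thus, for $L=\delta_2$ and $\eta\to0$, the worst nonlinear preconditioner needs asymptotically at least $8/(3\sqrt3)\approx1.54$ times as many steps per digit as the worst linear one.

## 4. Lower bounds for other outer methods and other moduli of continuity.

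By a *span method* we mean any process that chooses, by whatever rule,

$$v_j\in\operatorname{span}\{r_0,AB[v_0],\dots,AB[v_{j-1}]\},\qquad x_k\in x_0+\operatorname{span}\{B[v_0],\dots,B[v_{k-1}]\}.$$

The index $k$ counts applications of $B$. This class contains the GCG method, flexible GMRES, their truncated and restarted forms, and the Chebyshev and extragradient iterations. It excludes methods that form further vectors, for instance with $A^T$.

**LEMMA 4.1.** *Let $\delta_1>0$ and $0<c<1$. For every nonsingular $A$ of order $n$ and every $r_0\ne0$, there is a homogeneous preconditioner satisfying* (i)–(iii) *with the constants*

$$\delta_1,\qquad \delta_1/c,\qquad 9\delta_1/(2c^2),$$

*for which every span method has $\|r_k\|^2\ge(1-c^2)^k\|r_0\|^2$, $0\le k\le n-1$.*

*Proof.* Assume $\|r_0\|=1$ and put $s=\sqrt{1-c^2}$. Choose an orthonormal basis $e_0=r_0,e_1,\dots,e_{n-1}$. Define an orthogonal transformation $Q$ by

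$$Qe_0=se_0+ce_1,\qquad Qe_j=e_{j+1}\ \ (1\le j\le n-2),\qquad Qe_{n-1}=ce_0-se_1 .$$

Let $D=I-sQ$ and $d(v)=(Dv,v)/\|v\|^2\ge1-s>0$. Set

$$F(v)=\delta_1Dv/d(v),\qquad F(0)=0 .$$

Then (i) holds with equality. For a unit vector $v$, with $d=d(v)$, we have

$$\|Dv\|^2=2d-c^2\le d^2/c^2,$$

which gives (ii).

The gradient of $d$ at this $v$ is $P_v(D+D^*)v$. Its norm is at most $2\|Dv\|$, because $D$ is normal. Since $\|D\|\le2$, the Jacobian of $F$ has norm at most

$$\delta_1\Big(\frac2d+\frac{2\|Dv\|^2}{d^2}\Big)=\delta_1\Big(\frac6d-\frac{2c^2}{d^2}\Big)\le\frac{9\delta_1}{2c^2}.$$

By homogeneity this bound holds at every $v\neq0$. As $F$ is continuous at $0$, (iii) follows.

Since $F(v)$ is a multiple of $Dv$, induction shows that $v_j\in\operatorname{span}\{e_0,\dots,e_j\}$ in any span method. Hence $r_k\in e_0+D\operatorname{span}\{e_0,\dots,e_{k-1}\}$. The vector

$$y=e_0+c\sum_{j=1}^ks^{-j}e_j$$

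is orthogonal to $De_0,\dots,De_{k-1}$, and $\|y\|=s^{-k}$. Therefore $1=(y,r_k)\le s^{-k}\|r_k\|$. □

**THEOREM 4.1.** *Let $0<\delta_1<\delta_2\le L$ and $L>9\delta_1/2$, and put*

$$c^2=\max\{\eta^2,\ 9\delta_1/(2L)\}\le\tfrac92\,g(\eta,\Lambda).$$

*For every nonsingular $A$ of order $n$ and every $r_0\ne0$, there is a homogeneous preconditioner satisfying* (i)–(iii) *for which every span method has $\|r_k\|^2\ge(1-c^2)^k\|r_0\|^2$, $0\le k\le n-1$.*

*Proof.* We have $c<1$, $\delta_1/c\le\delta_2$, and $9\delta_1/(2c^2)\le L$, so Lemma 4.1 applies. The bound on $c^2$ follows from Lemma 2.2(b). □

Thus, as $\eta\to0$, no span method improves the worst-case number of steps per digit of the GCG method by more than a factor $9/2+o(1)$. If $L\ge9\delta_2^2/(2\delta_1)$, no span method improves on (1.3) at all.

We now replace (iii) by a general modulus of continuity. Let $\omega:[0,\infty)\to[0,\infty)$ be concave and nondecreasing. We allow $\omega(0)>0$, which covers the jumps caused by an inner stopping test. Consider the assumption

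(iii′) $\|F(u)-F(v)\|\le\|u\|\,\omega\big(\|u-v\|/\|u\|\big)$ whenever $u\ne0$ and $\|v\|\le\|u\|$.

**THEOREM 4.2.** *Suppose that $\theta\,\omega(\theta)=\delta_1$ for some $\theta\in(0,1/3]$.*

(a) *Under* (i) *and* (iii′), *the GCG residuals satisfy $\|r_{k+2}\|^2\le(1-\theta^2)\|r_k\|^2$ for all $k\ge0$.*

(b) *For every nonsingular $A$ of order $n$ and every $r_0\ne0$, there is a homogeneous preconditioner satisfying* (i) *and* (iii′) *for which every span method has*

$$\|r_k\|^2\ge\big(1-\tfrac92\theta^2\big)^k\|r_0\|^2,\qquad 0\le k\le n-1 .$$

*Proof.* (a) We may assume $R_k>0$ and $y=R_{k+1}/R_k>1-\theta^2$, since otherwise there is nothing to prove. Lemma 2.1(a) then gives $\|r_k-r_{k+1}\|<\theta\|r_k\|$. The vector $z=F_{k+1}-F_k$ therefore satisfies

$$\|z\|\le\omega(\theta)\|r_k\|=\delta_1\|r_k\|/\theta,\qquad (z,r_{k+1})=(F_{k+1},r_{k+1})\ge\delta_1R_{k+1}.$$

Minimizing along $z$ in Lemma 2.1(b) gives $R_{k+2}\le(y-\theta^2y^2)R_k$. The function $y-\theta^2y^2$ increases on $[0,1]$, so it is at most $1-\theta^2$.

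(b) Apply Lemma 4.1 with $c^2=9\theta^2/2$, and note that $2\theta\le c<1$. For $\|v\|\le\|u\|$ and $t=\|u-v\|/\|u\|$, its Lipschitz and boundedness estimates give

$$\frac{\|F(u)-F(v)\|}{\|u\|}\le\min\Big\{\frac{\delta_1t}{\theta^2},\frac{2\delta_1}c\Big\}\le\omega(\theta)\min\Big\{\frac t\theta,1\Big\}\le\omega(t).$$

The last step uses that $\omega$ is concave, nonnegative, and nondecreasing. □

For large systems the optimal number of steps per digit is thus of order $\theta^{-2}$, and the GCG method attains it without knowing $\omega$. For $\omega(t)=Ht^\alpha$ with $0\le\alpha\le1$, this order is

$$(H/\delta_1)^{2/(1+\alpha)} .$$

The case $\alpha=0$ corresponds to (1.3), and $\alpha=1$ to (1.4).

## 5. Verification of the Lipschitz assumption for inner iterations.

Let $H$ and $M$ be symmetric positive definite, and let $\kappa=\lambda_{\max}/\lambda_{\min}$ be the spectral condition number of $M^{-1}H$. Let $\Psi[v]$ be the result of $\nu\ge1$ conjugate gradient steps for $Hz=v$, with preconditioner $M$ and initial guess zero. The inner residual is $E(v)=v-H\Psi[v]$.

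The dependence of conjugate gradient iterates on the right-hand side was analyzed through their Jacobian by Gratton, Titley-Peloquin, Toint, and Tshimanga Ilunga [6]. We need a global estimate of this kind, and we include a short proof.

**LEMMA 5.1.** *In the inner product $(u,v)=u^TH^{-1}v$,*

$$\|E(u)-E(v)\|\le(\kappa-1)^\nu\|u-v\| .$$

*Proof.* The matrix $T=HM^{-1}$ is selfadjoint in this inner product. We have $E(u)=p(T)u$, where $p(0)=1$ and the zeros of $p$ are Ritz values, which lie in $[\lambda_{\min},\lambda_{\max}]$. If the iteration terminates early, then $E(u)=0$, and we append factors $1-t/\lambda_{\max}$ to $p(t)$. So we may assume that $p$ has degree $\nu$, and then $\|p(T)\|\le(\kappa-1)^\nu$. In the same way, write $E(v)=q(T)v$.

The residual $E(u)$ is orthogonal to $Tu,\dots,T^\nu u$, and hence to $(p-q)(T)u$. It follows that $\|E(u)\|^2=(p(T)q(T)u,u)$. Similarly, $\|E(v)\|^2=(p(T)q(T)v,v)$. Therefore

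$$\|E(u)-E(v)\|^2=\big(p(T)q(T)(u-v),\,u-v\big)\le(\kappa-1)^{2\nu}\|u-v\|^2.\qquad\square$$

**PROBLEM 5.1.** *Consider a two-by-two block matrix $A=[A_{ij}]$, with $A_{11}$ and $S=A_{22}-A_{21}A_{11}^{-1}A_{12}$ nonsingular.*

The preconditioner of [2, Algorithm 4] uses approximate solvers $B_{11}[\cdot]$ for $A_{11}$ and $C[\cdot]$ for $S$. It can be written as

$$w_2=v_2-A_{21}B_{11}[v_1],\qquad y_1=A_{12}C[w_2],\qquad B[v]=\begin{bmatrix}B_{11}[v_1]-B_{11}[y_1]\\ C[w_2]\end{bmatrix}.$$

Let $\|v\|^2=\|v_1\|^2+\|v_2\|^2$, $\sigma_1=\|A_{12}S^{-1}\|$, and $\sigma_2=\|A_{21}A_{11}^{-1}\|$. Suppose that the inner residuals $E_1(v_1)=v_1-A_{11}B_{11}[v_1]$ and $E_2(v_2)=v_2-SC[v_2]$ have Lipschitz constants $\ell_1$ and $\ell_2$. Multiplication by $A$ gives

$$AB[v]=v+\begin{bmatrix}E_1(y_1)-E_1(v_1)\\ A_{21}A_{11}^{-1}E_1(y_1)-E_2(w_2)\end{bmatrix}.$$

As functions of $v$, the vectors $w_2$ and $y_1$ have Lipschitz constants at most $a=1+\sigma_2(1+\ell_1)$ and $\sigma_1(1+\ell_2)a$, respectively. Hence (iii) holds with

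$$L=1+\ell_1+a\left[\ell_2+\ell_1\sigma_1(1+\sigma_2)(1+\ell_2)\right]. \tag{5.1}$$

Suppose in particular that $A$ is symmetric, $A_{11}$ is positive definite, and $A_{22}$ is negative semidefinite. In the norms defined by $A_{11}^{-1}$ and $(-S)^{-1}$ we have $\sigma_1,\sigma_2\le1$; see [2, § 4]. Let both inner solvers consist of $\nu$ preconditioned conjugate gradient steps from zero, applied to $A_{11}$ and $-S$. Then Lemma 5.1 and (5.1) bound $L$ in terms of $\nu$ and the two inner condition numbers alone. If these are bounded and (i) holds, the number of outer steps per digit is $O(1/\delta_1)$, where (1.3) gives $O(1/\delta_1^2)$. For inner condition numbers above $2$, the bound on $L$ grows with $\nu$, so it is then useful mainly for small $\nu$.

**PROBLEM 5.2.** *Consider $A=H+K$, with $H$ symmetric positive definite and $K$ skew-symmetric, preconditioned by $B=\Psi$.*

In the inner product of Lemma 5.1, the matrix $J=KH^{-1}$ is skew-adjoint, and

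$$F(v)=(I+J)(v-E(v)).$$

Assume $\mu=\|J\|\ge1$ and $\kappa\le2$. Choose $\nu$ so large that $\|E(v)\|\le\|v\|/(4\mu)$ for all $v$. Since $E(v)$ is orthogonal to $v-E(v)$,

$$(F(v),v)=\|v\|^2-\|E(v)\|^2-(JE(v),v)\ge\tfrac12\|v\|^2 .$$

With Lemma 5.1, we obtain (i)–(iii) for $\delta_1=1/2$, $\delta_2=\sqrt{1+\mu^2}$, and $L=2\delta_2$. Theorem 2.1 gives $O(\mu)$ outer steps per digit, where (1.3) gives $O(\mu^2)$.

## 6. Conclusion.

For a coercive, bounded, and Lipschitz continuous preconditioner with $\delta_1/\delta_2$ small, the worst-case number of GCG steps per digit on large systems is of order

$$\min\{(\delta_2/\delta_1)^2,\ L/\delta_1\}.$$

Its leading term is determined by (3.6), and no span method has a better order.

Some questions remain open. For fixed $\delta_1/\delta_2$ and $\Lambda<\Lambda_*+3$, we have only enclosed the exact factor under the global assumptions (i)–(iii). We have not determined the best constant among all span methods. Finally, the preconditioners of § 3 are obtained by extension, and we do not claim that they arise from a particular inner iteration.
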